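# Trial and Error with Δ+1 Resources: Polylogarithmic Convergence from Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trial and error algorithms let players share resources when each player only observes whether it suffered interference. They need no initialization, but the classical ones are slow when resources are scarce. This paper shows that the slowness can be removed. Consider $K$ players on any undirected interference graph of maximum degree $\Delta$, with $N\ge\Delta+1$ unlabeled resources, slotted time, noiseless binary utilities and a known bound $n\ge\max(K,N)$. We construct a controller that remembers $O(\log^2 n)$ resources and needs no common clock. From every initial state, it settles forever on an interference-free allocation after $(\log n)^{O(1)}$ iterations in expectation. The exponent is large. In the collision game, where all players interfere, two remembered resources give time $O(\log^2N)$ from every state when $N/3\le K\le N$. With one remembered resource, as in Trial and Error Learning (TEL) and Optimal Distributed Learning (ODL), the worst-case time is $\Omega(N)$ at $K=N$, whatever the number of moods.

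## I. Introduction

In many resource sharing problems the players cannot exchange messages and only observe the outcome of their own actions. Trial and error algorithms such as TEL [2], [3] and ODL [4] are designed for this setting. Each player keeps a mood and a benchmark action, and sometimes experiments. The guarantees do not depend on the initial state, so the network recovers by itself when players arrive, leave or lose their memory.

The time this takes was studied by Gaveau, Le Martret and Assaad [1] for $K$ players colliding on $N\ge K$ resources. They use two metrics: the mean time to reach the optimum and the fraction of time spent there. From approximate Markov chains they observe a convergence time polynomial in $K$ for TEL and exponential for ODL. They also note that the larger controller can be the faster one. This leads to the question treated here. How good can both metrics be for a rule that must work from every state, and which part of the controller limits them?

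On a general interference graph, the problem is to find a $(\Delta+1)$-coloring from one conflict bit per iteration. Keeping the first successful resource forever takes $O(\Delta\log K)$ iterations [5], [6], but cannot repair a later conflict. The rule of [7] does repair conflicts, with an exponential time bound. Checco and Leith [8] obtain repair in $O(\Delta\log K)$ iterations using common reset times. Recoloring one random conflicting player at a time takes $O(K\log\Delta)$ steps from any coloring, and its simultaneous version is exponentially slow [9]. All these bounds are at least linear in $\Delta$.

The closest technique is that of Flin, Ghaffari, Halldórsson, Kuhn and Nolin [10]. They color a graph from short random lists in polylogarithmically many rounds of synchronous message passing. After a randomized preprocessing, they grow augmenting trees inside near-cliques. We borrow the idea of augmenting trees. An arbitrary initial state, however, creates three difficulties:

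- On a graph of large diameter there is no time to agree on a clock.
- The inherited coloring is adversarial, and may leave almost no free resource even where the graph is sparse.
- Exploration causes collisions, yet it has to stop by itself.

This work makes three contributions. The main one is a controller that overcomes these difficulties on every graph with $\Delta<N$, given $N$ and a bound on $K$. It converges in polylogarithmic time and then never collides again. The proof uses no decomposition of the graph. It reverses random walks to show that, if the searches of different players obstruct one another, then they are already large enough to find free resources. The second contribution is a controller for the heavily loaded collision game with two benchmarks and time $O(\log^2N)$. The third is a linear lower bound at full load for all controllers with one benchmark.

Some other ingredients are known. Chains of displacements appear in cuckoo hashing [11]. Signaling by collisions or beeps is used in [12], [13], and resets with propagated timers in [14].

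Section II gives the model and Section III the results. Section IV proves the lower bound. Sections V to VII treat general graphs, Section VIII treats the collision game, and Section IX concludes.

## II. Model

There are $K$ players and a set $\mathcal N$ of $N\ge2$ resources. The players are the vertices of an undirected graph of maximum degree $\Delta<N$, which they do not know. At each iteration every player must play one resource. Its utility is $1$ if no neighbor plays the same resource, and $0$ otherwise. It observes nothing else. The social welfare is maximal exactly when all utilities equal $1$. The *collision game* of [1] is the case of the complete graph.

### A. Controllers

**Definition 1.** The state of a *controller with $d$ benchmarks* consists of a mood and $d$ resources, called benchmarks. At each iteration it acts as follows.

- It draws an instruction from a law that depends only on its mood. The instruction is to play a given benchmark or to make a *trial*. A trial is a uniform resource of $\mathcal N$, or of $\mathcal N$ minus a given benchmark.
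- It draws a new mood, and a decision for each benchmark, from a law that depends only on the mood, the instruction and the utility. The decision fills the benchmark with an old benchmark, with the resource just played, or with a fresh uniform resource.

Such a controller never uses the labels of the resources. TEL and ODL have $d=1$, once the benchmark utility is counted as part of the mood. The players share the boundaries of the iterations, but any counter belongs to the mood and may start at any value.

### B. Markov chain and performance metrics

The states of all players form a Markov chain. Following [1], $T_{EFHT}$ is the expected first hitting time of an iteration where all utilities equal $1$, and $\alpha$ is the long-run fraction of such iterations.

Let $T_S$ be the first iteration from which one fixed interference-free profile is played forever. Then $T_{EFHT}\le \mathbb E T_S$, and $\mathbb E T_S<\infty$ implies $\alpha=1$. A bound on $\mathbb E T_S$ for all initial states is a self-stabilization guarantee. It also bounds the recovery time after any change of the graph that respects the assumptions.

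## III. Results

All implied constants are absolute.

**Theorem 1.** For all $n\ge N\ge2$ there is a controller, depending only on $N$ and $n$, with $O(\log^2n)$ benchmarks and a mood of $(\log n)^{O(1)}$ bits, that has the following property. If all players use it on a graph with $K\le n$ and $\Delta<N$, then from every initial state
$$\mathbb E T_S=O(\log^{30}n).$$

**Theorem 2.** For every $N$ there is a controller with two benchmarks and $(\log N)^{O(1)}$ moods that has the following property. If all players use it in the collision game with $N/3\le K\le N$, then from every initial state
$$\mathbb E T_S=O(\log^2N).$$

**Theorem 3.** In the collision game, let every player use a controller with one benchmark. The controllers may differ, depend on time and have any number of moods. From any state in which two players have the same benchmark,
$$T_{EFHT}\ge\frac{N-1}{6(N-K+1)}.$$

Theorem 1 shows that polylogarithmic time, perfect stability and recovery from every state are compatible. Its exponent has not been optimized and is not of practical size. Theorems 2 and 3 locate the limitation of TEL and ODL at full load. No tuning and no additional mood makes them sublinear, whereas a second benchmark allows an exponential gain.

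The range $K\le N/3$ omitted from Theorem 2 is easy. If every colliding player redraws its resource, the expected number of colliding players is multiplied by at most $2K/N\le2/3$ at each iteration.

## IV. Lower bound for one benchmark

*Proof of Theorem 3.* Put $s=N-K+1$ and $\delta=s/(N-1)$. Fix a state in which two players share a benchmark. Condition on all instructions, and on the decision each player would take after each of the two utilities. The trials remain independent, and each takes a given value with probability at most $1/(N-1)$.

For the actions to be distinct, one of the two players must make a trial and land on one of the $s$ resources left by the others. This has probability at most $\delta$.

Let $E$ be the event that the new benchmarks are distinct. For the same reason, the probability that $E$ occurs and someone takes a fresh uniform benchmark is at most $\delta$. To bound the rest of $E$, replace every such decision by adoption of the resource played. Call a player *cautious* if it makes a trial and adopts it exactly when the utility is $1$.

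Let $x$ make a trial $r$, and let $E_x$ be the event that $E$ occurs and $x$ adopts $r$. Fix the other actions. Call *virtual* the new benchmarks that the others would have if $x$ were absent. On $E_x$ there are two cases.

1. The real and virtual benchmarks agree. Then they are distinct, and $r$ is one of the $s$ resources they miss.
2. They differ for the player $y$ that would have been alone on $r$. Since $x$ takes $r$, player $y$ keeps its old benchmark, so $y$ is cautious. The virtual benchmarks are again distinct, and they miss the old benchmark of $y$.

If $x$ is cautious, the second case is impossible and $\Pr(E_x)\le\delta$. Hence, if two cautious players share a benchmark, $\Pr(E)\le2\delta$, because one of them must adopt. Otherwise the second case accounts for at most $s$ values of $r$. Then $\Pr(E_x)\le2\delta$ for every $x$, and $\Pr(E)\le4\delta$.

So, while two benchmarks coincide, each iteration yields distinct actions or distinct benchmarks with probability at most $6\delta$. The theorem follows. ∎

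## V. Exchanging messages through collisions

In Sections V to VII, $L=\lceil\log_2n\rceil$, and we may assume that $n$ is large. "With high probability" means simultaneously for all players, resources and times up to $L^{31}$, except with probability $O(n^{-5})$. We apply Chernoff's bound to sums of indicators whose conditional probabilities given the past are bounded.

A benchmark in use is called a *post*. Its resource does not change during its life. Section VI defines which players are *active*, and a duration $\Lambda$. It ensures that posts are created only by active players and only by fresh uniform draws. It also ensures that a player holds at most $\mu/2$ different posts in any $7\Lambda$ iterations, for some $\mu=\Theta(L^2)$. By Chernoff's bound, with high probability:

> **(M)** In any $7\Lambda$ iterations, the neighbors of a player create at most $\mu$ posts on any given resource.

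Messages have $b=O(L^3)$ bits. Set
$$\sigma=\Theta(L),\qquad F=(2b+7)\sigma,\qquad p=\frac1{64\mu},\qquad D=\Theta(FL/p^3)=O(L^{11}),$$
with large constants and with $D$ a multiple of $8F$. A *burst* is a run of $\sigma$ zero utilities. To *hop* is to play a fresh uniform resource at each iteration.

### A. Frames

Each player divides time into its own frames of $F$ iterations. It starts a frame *asleep* if, in the last $D$ iterations, it has neither been active nor seen a burst while listening. A sleeping player has one post and listens on it. An awake player chooses one of the following options.

- With probability $p$ for each post, it *listens* on that post: it plays the resource throughout the frame.
- With probability $p$ for each post, it *transmits* on that post. The frame is cut into slots of $\sigma$ iterations. The player plays the resource in on-slots and hops in off-slots. The pattern is four off-slots, one on-slot, one pair (on, off) or (off, on) for each message bit, one on-slot and one off-slot.
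- Otherwise it hops.

The resource and the message are copied at the start of the frame, so a frame is never interrupted.

A player examines every window of $F$ iterations that it spent listening on one post. It accepts a message if three conditions hold:

- the first four slots contain no burst and end with utility $1$;
- among the next $2b+2$ slots, the all-zero ones are exactly the on-slots of that message;
- the last slot begins with utility $1$.

### B. Surveys

A resource may be held by so many neighbors that nothing can be decoded on it. This has to be detected.

A *survey* of a post lasts $3D$ iterations and collects the messages accepted on it. Its middle third is cut into blocks of $4F$ iterations. A block *scores* if, in the frame that starts in its second quarter, the player listens on the post and sees no burst. The survey is *crowded* if less than a fraction $p/2$ of the blocks score.

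**Lemma 1.** With high probability the following hold after time $\Lambda$, for every post of a player $x$ on a resource $r$.

(a) Every accepted message was transmitted on $r$ by a neighbor, in exactly that window.

(b) Suppose the post is at least $D$ iterations old and lasts $D$ more. Suppose the neighbors hold at most $130\mu$ posts on $r$ during the latter interval. Then $x$ receives a message from each of these posts that lasts throughout the interval.

(c) A survey is not crowded if the neighbors hold at most $4\mu$ posts on $r$ during it. Conversely, if it is not crowded, they hold at most $130\mu$ posts on $r$ during the $\Lambda$ iterations that start with its last third.

The proof is in Appendix A. By (b) and (c), a survey that is not crowded hears every neighboring post on $r$ that lasts throughout the survey.

## VI. Procedure for general interference graphs

Set
$$J=\max\{0,\lfloor\log_2(N/L^6)\rfloor\},\qquad h=2J+1,\qquad \beta=2h\mu^2,\qquad \theta=\frac1{2560\,\beta L^6}.$$
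A *step* lasts $3D$ iterations. A *cycle* lasts $6h+2$ steps, that is $\Lambda=O(L^{12})$ iterations. Each player counts its own cycles.

At the start of each cycle a player draws a random name of $\Theta(L)$ bits. Every message carries the sender's last two names. With high probability, names drawn at different times or by different players are distinct. A listener can therefore tell whether two messages of one survey have the same sender.

### A. Homes and searches

A player either has one post called its *home*, or is *homeless*. A homeless player starts a *search* at the start of each of its cycles. The search bears its new name and lasts one cycle.

The *plan* of a search is a complete binary tree of depth $J$, with a path of $J+1$ edges attached to each tree vertex. These paths are called *tails*. A *node* is a vertex of the plan hosted by a player. The homeless player hosts the root. The far ends of the tails are never hosted, so a branch has at most $h$ nodes. A player is active if it is homeless or hosts a node.

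For each edge leading to a child, a node draws a uniform resource and keeps it as a post, called a *candidate*. Parent and child communicate only through that candidate and the child's home. The aim is for each node on one branch to move to its candidate, vacating its home for its parent.

A message gives the role of the post on which it is sent. It also lists the sender's nodes with their search names, addresses, flags and remaining times. This takes $O(L^3)$ bits. By Lemma 1(a) remaining times are transmitted exactly, so the nodes of one search agree on its steps. Different searches are not aligned.

### B. Stages of a search

**1) Growth ($2h$ steps).** At the start of step $2j+1$, each node of depth $j$ draws its candidates, and it surveys them during that step. An *occupant* of a candidate is a neighbor heard on it that either

- hosts an ancestor of the node, and holds this resource as its candidate on the branch leading to the node, or
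- hosts no ancestor, and has this resource as its home.

If the survey is crowded or reveals a locked post (see stage 3), the edge is abandoned. Otherwise the candidate is *free* if it has no occupant. If it has exactly one occupant, of the second kind, and the edge is not the last of a tail, that player is invited by name during step $2j+2$ to host the child. In all other cases the edge is abandoned.

A player accepts a tree node of depth $j$ if it has accepted no tree node of that depth in the last $\Lambda$ iterations. It accepts a tail node if it has accepted fewer than $CL^2$ of them in that time, where $C$ is a large constant. These limits give the bound on posts used in Section V.

**2) Report ($h$ steps).** Proceeding from the deepest level, a node becomes *ready* if it has a free candidate or hears that a child is ready. It selects the first such edge. If the root is ready, the selected edges form a branch ending in a free candidate, called the *route*. The root then tosses a coin, and with probability $\theta$ the search becomes an *attempt*. Only attempts perform the next stages.

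**3) Lock ($h$ steps).** A request travels down the route. On receiving it, a host flags its selected candidate and its home, if any, as *locked*. A host already locked for another search ignores the request.

**4) Check ($h+1$ steps).** In the first step each locked host surveys its locked posts. It approves if two conditions hold:

- neither survey is crowded;
- on its candidate, every home or locked post that it hears is the home of a player locked for this same search.

The conjunction of the approvals then travels from the end of the route to the root.

**5) Shift ($h+1$ steps).** If all approved, an order travels down the route during $h$ steps. Then every host that has the order makes its locked candidate its home, all in the same iteration. Locked posts, including the old homes, are kept for the last step.

When the cycle ends, the nodes, locks, remaining candidates and old homes of the search are erased.

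One more rule removes initial conflicts. Each player surveys its home in every step of its own cycle. If it is awake, has had that home for $2\Lambda$ iterations, and the survey is crowded or reveals a neighbor's home, it becomes homeless. The post is erased at once or, if locked, when the lock ends.

### C. Recovery from the initial state

**Lemma 2.** With high probability, after time $10\Lambda$ no two neighbors have the same home and no player becomes homeless.

*Proof.* Every node expires within $\Lambda$ iterations, and children inherit the deadline. So all corrupted frames, names and searches have disappeared by time $3\Lambda$. Consider a shift at a time $t\ge5\Lambda$.

All hosts of the route approved. Their home surveys were not crowded, so by Lemma 1(b),(c) the order reaches all of them. Suppose that $x$ moves to $r$ and that a neighbor $z$ has home $r$ just after $t$.

If $z$ is on the same route, then $x$ heard its locked candidate and did not approve. So $z$ is not on the route. Its post on $r$ has been a locked candidate or a home continuously since some earliest time. If that time is not later than the start of the check of $x$, then $x$ heard the post and did not approve. Otherwise the check of $z$ took place while $x$ held $r$ as a locked candidate, and $z$ did not approve. Each case is a contradiction. Hence shifts after $5\Lambda$ create no conflict.

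Two neighbors with the same home keep each other awake (Appendix A). Their home surveys are crowded or reveal the conflict. So all conflicts end by time $8\Lambda$.

After $10\Lambda$, a home that is $2\Lambda$ iterations old has not been a neighbor's home during that time. The neighbors' posts on it are then candidates, and there are at most $\mu$ of them by (M). By Lemma 1(a),(c), the home is kept. ∎

## VII. Convergence analysis

Let $m(t)$ be the number of homeless players at time $t$. It remains to show that $m(t)$ decreases quickly, whatever the homes are.

### A. Reducing the searches to random walks

Let $P$ be the adjacency matrix divided by $N$. It is symmetric and its row sums are less than $1$. The associated walk moves to each neighbor with probability $1/N$. Otherwise it moves to an absorbing state $\partial$, which has probability at least $1/N$.

We generate each candidate from one step of this walk. Suppose a node hosted by $x$ draws. Assign to the host of each ancestor its candidate on the branch, and to every other neighbor its current home, if any. For each resource thus used among the neighbors of $x$, choose one of its users uniformly as its *representative*.

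List the neighbors of $x$ and pad the list with copies of $\partial$ up to length $N$. Map each representative to its resource, and map the other entries bijectively to the unused resources. Draw a uniform entry, called the *index*, and take its image as the candidate.

The candidate is uniform given the past, as required, while the law of the index does not depend on the homes. There are three cases.

- If the index is $\partial$, or a homeless player hosting no ancestor, the candidate is unused.
- If the index is the only user of its resource, the candidate is that resource.
- If the index shares its resource with another neighbor of $x$, the candidate is unused with probability at least $1/2$ over the choice of representative.

**Lemma 3.** With high probability, after time $11\Lambda$:

(a) every new child is hosted by the index of its draw;

(b) no tail node is refused;

(c) a player is the index of at most $\mu$ draws in any $7\Lambda$ iterations.

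*Proof.* An invitation follows a survey that is not crowded and reveals no lock. Locks last at least one step before and after a shift. So no neighbor moved onto or off the resource during the survey, and the occupants heard are exactly its users at the time of the draw. The single occupant is the representative, hence the index. This gives (a).

By (a), each tail follows an initial part of an independent walk. A player launches $O(L)$ tails in $2\Lambda$ iterations, so we may attach $O(L)$ independent walks to each player in advance. The column sums of $P^j$ are at most $1$. Hence the expected number of these walks that visit a given player within $J$ steps is $O(L^2)$. Chernoff's bound gives (b). Part (c) is proved like (M). ∎

### B. Congestion produces successful walks

Fix a set $U$ of $m$ players. Start one walk at each of them, and write $w(\omega)$ for the probability of a trajectory $\omega$ given its starting point. By symmetry, the function $f_j=P^j\mathbf 1_U$ has two meanings. The value $f_j(x)$ is the expected number of these walks at $x$ after $j$ steps. It is also the probability that a walk from $x$ is in $U$ after $j$ steps.

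Put $\eta=1/(16L)$. For $j\ge1$ define the congested set
$$H_j=\{x:\ 2^jf_j(x)>\eta\},\qquad\text{so that}\qquad |H_j|\le 2^jm/\eta .$$
A trajectory $\omega=(x_0,\dots,x_k)$ from $U$ is *light* if $x_j\notin H_j\cup\{\partial\}$ for $1\le j\le k$. Let $\Omega_k$ be the set of light trajectories of length $k$ that repeat no player.

For $\omega\in\Omega_k$, a continuation *succeeds* if it steps into $U\cup\{\partial\}$ within $J+1$ steps, without the whole trajectory repeating a player. Let $q(\omega)$ be the probability of success.

**Lemma 4.** There is $k\le J$ such that
$$\sum_{\omega\in\Omega_k}w(\omega)\min\{1,2^kq(\omega)\}\ \ge\ \frac{m}{8L^6}.$$

*Proof.* Always $q\ge1/N$, and $2^J/N\ge1/(2L^6)$. This settles the case $J=0$.

Let $J\ge1$, so that $2^J/N\le L^{-6}$. A trajectory of at most $h$ steps repeats a player with probability at most $h^2/N$, and the same bound holds for a continuation. The total weight is $m$, so one of three cases occurs.

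*(i) The light trajectories of length $J$ have weight at least $m/3$.* Then $\Omega_J$ has weight at least $m/4$, and $q\ge1/N$ suffices.

*(ii) For some $k<J$, weight at least $m/(3L)$ is light for $k$ steps and then moves to $\partial$.* Since $q(\omega)$ is at least the probability of that move, the sum is at least $m/(3L)-mh^2/N$.

*(iii) For some $k<J$, weight at least $m/(3L)$ is light for $k$ steps and then moves into $H_{k+1}$.* Let $g(y)$ be the weight of the trajectories that are light for $k$ steps and then move to $y$. The light trajectories of length $k$ put weight at most $2^{-k}$ on each player. Hence $g\le2^{-k}$ and $Pg\le2^{-k}$. By the Cauchy–Schwarz inequality,
$$\sum_yg(y)^2\ \ge\ \frac{(m/3L)^2}{|H_{k+1}|}\ \ge\ \frac{2^{-k}m}{288L^3}.$$
Moreover $g\le f_{k+1}$. The second meaning of $f$ therefore gives, for $\omega\in\Omega_k$,
$$q(\omega)\ \ge\ f_{k+2}(x_k)-h^2/N\ \ge\ (Pg)(x_k)-h^2/N .$$
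The sum of $w(\omega)(Pg)(x_k)$ over all light $\omega$ of length $k$ equals $\sum_yg(y)^2$. After removing the trajectories that repeat a player, the sum in the lemma is at least
$$\frac{m}{288L^3}-\frac{2m\,2^kh^2}{N}\ \ge\ \frac{m}{288L^3}-O\!\left(\frac m{L^4}\right).$$

For large $L$, each case gives the stated bound. ∎

### C. Decrease of the number of homeless players

**Lemma 5.** For $13\Lambda\le t\le L^{31}-5\Lambda$,
$$\mathbb E\,m(t+4\Lambda)\le\Big(1-\frac{\theta}{128L^6}\Big)\mathbb E\,m(t-\Lambda)+O(n^{-2}).$$

*Proof.* All counts below are $O(n^2)$. The failure of the previous lemmas therefore changes their expectations by $O(n^{-2})$, and we omit these terms.

Let $U$ be the set of homeless players at time $t$, and take $k$ from Lemma 4. Each $v\in U$ has four cycles starting in $[t,t+4\Lambda)$. Draw in advance the indices of the whole plan for each of them. Every vertex of these plans then has a position, and every actual node is at its position by Lemma 3(a). The search of the third cycle is the *designated* search of $v$.

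*Step 1: many plans are promising.* In a designated plan, call a tree vertex of depth $k$ *clear* if two conditions hold:

- its branch $(x_0,\dots,x_k)$ belongs to $\Omega_k$;
- for $1\le j\le k$, no other tree vertex of depth $j$ in any of the plans has position $x_j$.

Given a branch in $\Omega_k$, the second condition fails with probability at most $J(4\eta+2^J/N)\le1/2$.

Call the plan *promising* if the tail of some clear vertex succeeds. Given the tree positions, the tails are independent. So this event has probability at least $\frac12\sum\min\{2^{-k},q\}$, where the sum is over the at most $2^k$ clear vertices. By Lemma 4, the expected number of promising plans is at least $|U|/(32L^6)$.

*Step 2: an attempt disturbs few searches.* List the searches whose report stage ends in $[t-\Lambda,t+4\Lambda)$ in order of that time, breaking ties arbitrarily. Let $M$ be the number of attempts among them. Then
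$$\mathbb EM\le5\theta\,\mathbb E\,m(t-\Lambda).$$

An attempt *touches* a later search $\Sigma$ if its route contains a player $z$ for which one of the following holds, between $t-2\Lambda$ and the end of the report stage of $\Sigma$:

- $z$ is the root of $\Sigma$ or the index of one of its draws;
- $z$ holds a post on a resource that a neighbor of $z$ draws for $\Sigma$.

By (M) and Lemma 3(c), an attempt touches at most $h(5+\mu+\mu^2/2)\le\beta$ searches. Whether $\Sigma$ is touched is determined before its own coin is tossed. Hence the expected number of pairs in which an attempt touches another *attempt* is at most $\theta\beta\,\mathbb EM$.

*Step 3: untouched searches work.* Let $\Sigma$ be a designated search that starts and is not touched. Until its coin, its hosts and indices have the same homes as at time $t$, or are still homeless. Also, no neighbor of a host holds a locked post on a resource drawn by that host for $\Sigma$.

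On the home of a host or of an invited player, the neighbors therefore hold at most $\mu$ posts. On a candidate with at most one occupant, they hold at most $\mu+h+1$ posts. By Lemma 1, the surveys of these posts are not crowded and all invitations and reports are delivered.

Suppose the plan is promising. Fix, as a function of the indices, a clear vertex with a successful tail, and follow this branch. Whenever the index is the only user of its resource, it is invited. It accepts, by clearness or by Lemma 3(b). An index that is homeless or equal to $\partial$ gives a free candidate, and the last index of the branch is of this kind.

So the root becomes ready unless the branch meets an index that shares its resource, and the first such index is chosen as representative. Given all the indices, this has probability at most $1/2$. At most $M$ designated searches fail to start because their root has found a home. The number $R$ of designated searches with a ready root thus satisfies
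$$\mathbb ER\ \ge\ \frac{\mathbb E\,m(t)}{64L^6}-(\beta+1)\,\mathbb EM .$$

*Step 4: isolated attempts succeed.* Let $\Sigma$ be a designated attempt that is not touched and touches no attempt. No other attempt shares a player with its route. No other attempt locks, at a neighbor of one of its hosts, a candidate equal to that host's selected candidate. Since a home is acquired only from a locked candidate, no new neighboring home appears on these resources either.

By the growth rule, every neighboring home on a selected candidate belongs to an ancestor or to the child, and thus to the route. The same rule ensures that two adjacent hosts of the route have different selected candidates. So all hosts lock and approve, the shift takes place, and the root gets a home before $t+4\Lambda$.

The expected number of designated attempts is $\theta\,\mathbb ER$. Each pair counted in Step 2 spoils at most two of them. Therefore
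$$\mathbb E\,m(t+4\Lambda)\le\Big(1-\frac{\theta}{64L^6}\Big)\mathbb E\,m(t)+\theta(3\beta+1)\,\mathbb EM .$$
Finally $m(t)\le m(t-\Lambda)$ and $5\theta(3\beta+1)\le1/(128L^6)$. ∎

*Proof of Theorem 1.* We have $\theta/L^6=\Omega(L^{-17})$. By Lemma 5 and Markov's inequality, after $O(L^{18})$ cycles, that is $O(L^{30})$ iterations, nobody is homeless with probability at least $3/4$.

One cycle later the only posts are homes, and neighbors have different homes. With high probability the bursts then cease and all players fall asleep. From then on each player plays its home and receives utility $1$, so nobody ever wakes.

From every initial state this happens within $O(L^{30})$ iterations with probability at least $1/2$. The Markov property gives the bound on $\mathbb ET_S$. ∎

## VIII. Two benchmarks in the collision game

Let $\ell=\lceil\log_2N\rceil$. We may assume that $N$ is large, since for bounded $N$ it suffices to redraw after each collision. The two benchmarks are a home $A$ and a spare $B$. A *hole* is a resource that is nobody's home.

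### A. A synchronous sweep

A *sweep* lasts $O(\ell)$ iterations and uses a small constant $\vartheta$.

1. *Roll call.* Everyone plays $A$. A player is *single* if it receives $1$ and *colliding* otherwise.
2. *Test.* Everyone tries a resource other than $A$ and stores it in $B$. A player that receives $0$ fails and plays $A$ for $12\ell$ iterations. The others play $A$ or $B$ by a fair coin in these iterations, and *pass* if $B$ always gives $1$. A colliding player that passes sets $A\leftarrow B$. A single that passes becomes *linked*, and is called a root.
3. *Growth.* The following pair of iterations is repeated $22\ell$ times. Each unlinked single draws a uniform $B$ and plays it twice. Each linked player plays a uniform resource and then $A$. The others play $A$. A drawer that receives $(1,0)$ becomes linked.
4. *Entry.* One more such pair is played, but unlinked singles now play $A$. The drawers are the colliding players that did not pass, each with probability $\vartheta$. A drawer that receives $(1,0)$ *enters*: it sets $A\leftarrow B$.
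5. *Shift.* For $22\ell+1$ iterations everyone plays $A$. A linked player that receives $0$ sets $A\leftarrow B$ and is no longer linked.
6. Everyone plays one uniform resource, and all links are forgotten.

**Lemma 6.** There is a constant $\kappa>0$ with the following property. If all players start a sweep together and $m$ of them share their home, the number $m'$ that share their home afterwards satisfies $\mathbb Em'\le(1-\kappa)m$.

*Proof.* If $m=0$, no home changes. Let $m\ge2$, let $S=K-m$, and let $H$ be the number of holes. Then
$$H\ge N-S-m/2\ge(N-S)/2\ge m/2 .$$

Draw the coins of the test in advance for all players. Except with probability $N^2(3/4)^{12\ell}\le N^{-2}$, for every ordered pair of players some iteration selects $B$ for the first and $A$ for the second. We assume this, at a cost of $1/N$ in $\mathbb Em'$. A player then passes exactly when it draws a hole that nobody else draws. This has probability at least $H/(4N)$.

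Only linked players change resource within a pair of iterations. So $(1,0)$ means that the drawer is the only drawer on the home of a linked player, which we call its parent. The linked players and the entrants thus form a forest. When $Z$ players are linked, a drawer obtains $(1,0)$ with probability at least $Z/(eN)$.

In the shift, exactly the ancestors of the entrants move, each once. The only new collisions are between moving siblings, entrants included. A tree with $j\ge1$ entrants has at most $2(j-1)\le j(j-1)$ such players. Hence
$$m'\le m-G+Q,$$
where $G$ counts the colliding players that pass or enter, and $Q$ counts the ordered pairs of entrants in the same tree.

*Lower bound on $\mathbb EG$.* If $H\ge N/4$, then $\mathbb EG\ge m/16$. Otherwise $S>N/2$, and a given hole produces a root with probability at least $1/8$.

While $1\le Z\le S/2$, a growth step adds $d\le Z$ players with $\mathbb Ed\ge Z/(4e)$. Since $\log_2(1+d/Z)\ge d/Z$, the expected number of steps until $Z>S/2$ is at most $11\ell$. So growth ends with $Z\ge N/4$ with probability at least $1/16$. In both cases $\mathbb EG\ge\vartheta m/(64e)$.

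*Upper bound on $\mathbb EQ$.* We may assume $S\ge1$. Let $s_i$ be the tree sizes and $Z_0$ the number of roots. Given $d$, the parents in a growth step form a uniform $d$-subset of the linked players. With $x=s_i/Z$ and $Z'=Z+d$, the hypergeometric variance gives
$$\mathbb E[s_i'(s_i'+1)]\le xZ'(xZ'+1)+dx(1-x)\le s_i(s_i+1)\frac{Z'(Z'+1)}{Z(Z+1)}.$$
Thus $\sum_is_i(s_i+1)/(Z(Z+1))$ is a supermartingale that starts at $2/(Z_0+1)$. It follows that
$$\mathbb EQ\le\frac{\vartheta^2m^2}{N^2}\,\mathbb E\sum_is_i^2\le\frac{4\vartheta^2m^2S^2}{N^2}\,\mathbb E\frac1{Z_0+1}.$$

We have $\mathbb EZ_0\ge SH/(4N)$. Redrawing one spare changes $Z_0$ by at most $2$, and only if the old or new value is a hole. The Efron–Stein inequality gives $\operatorname{Var}Z_0\le8H$. By Chebyshev's inequality,
$$\mathbb E\frac1{Z_0+1}\le\frac2{\mathbb EZ_0}+\frac{4\operatorname{Var}Z_0}{(\mathbb EZ_0)^2}=O\Big(\frac{N^2}{S^2H}\Big).$$
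Hence $\mathbb EQ=O(\vartheta^2m)$, and a small $\vartheta$ proves the lemma. ∎

A *run* consists of $\Theta(\ell)$ sweeps and lasts $\Theta(\ell^2)$ iterations. By Lemma 6, we can choose its length so that a run started by all players together ends with distinct homes with probability at least $1/2$.

### B. Removing the clock

Let $W=C_1\ell$ for a large integer $C_1$, and let $\Phi=20W$. A player is asleep, waiting or running.

- A *sleeping* player plays $A$. On receiving $0$ it wakes: it draws a uniform $B$ and becomes waiting, with age $0$.
- A *waiting* player plays $B$. Its age grows by one per iteration, and at age $3W^2$ it starts a run.
- A *running* player completes its run and falls asleep.

Waiting players compare their ages as follows. Each counts its own periods of $\Phi$ iterations from its waking. At the start of a period it picks $o\in\{0,10W\}$ by a fair coin. Let $i\in(o+4W,o+5W]$ be the iteration of the period after which its age, if not lowered meanwhile, will be a multiple $vW$ of $W$. Put $w=W+\min(v,W)$. The player redraws $B$ uniformly for iterations $i-w+1$ and $i+1$. The stay of length $w$ between these two draws is its *signal*.

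Suppose that, without redrawing, a waiting player observes a $1$, then $w$ zeros, then a $1$, where $W\le w<2W$. It then lowers its age to $(w-W)W+1$ if this value is smaller.

**Lemma 7.** Let $N/3\le K\le N$. From every state, with probability bounded away from zero, one of two events occurs within $O(\ell^2)$ iterations. Either all players are asleep on distinct homes, or all start a run in the same iteration.

The proof is in Appendix B.

*Proof of Theorem 2.* By Lemmas 6 and 7, from every state all players are asleep on distinct homes within $O(\ell^2)$ iterations with probability bounded away from zero. Such a state is absorbing, and the Markov property gives the bound. The mood consists of a bounded number of counters of range $O(\ell^2)$. ∎

## IX. Conclusion

With more resources than the maximum degree, noiseless binary feedback and a known bound on the network size, trial and error can reach a permanent interference-free allocation in polylogarithmic time from every state. In the fully loaded collision game this is possible with two benchmarks and impossible with one. It remains open whether a constant number of benchmarks suffices on general graphs, and what the best power of the logarithm is.

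## Appendix A. Proof of Lemma 1

A player is *deliberately* on $r$ when it listens there or is in an on-slot there. If no neighbor of $x$ is deliberately on $r$, then $x$ is alone on $r$ with probability at least $(1-1/N)^{N-1}\ge1/e$. So, with high probability, every burst seen by a listener contains an iteration where a neighbor is deliberately present.

*Part (a).* In an accepted window the fifth slot is a burst and is preceded by utility $1$. So some neighbor $y$ arrives deliberately at an offset $\delta\in[0,\sigma)$ in that slot. This cannot be the start of a listening frame, since the last slot begins with utility $1$. It is therefore the start of an on-slot.

If this were not the first on-slot of the frame of $y$, at most two off-slots would separate it from an earlier on-slot. That on-slot would be a burst within the first four slots of the window. So it is the first on-slot. If $\delta>0$, the last on-slot of $y$ would cover the beginning of the last slot of the window. Hence $\delta=0$. All on-slots of $y$ are all-zero, and both patterns have one on-slot per pair, so the messages agree.

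*Staying awake.* Suppose two neighbors hold posts on $r$ for $D/2$ iterations. In each block of $4F$ iterations, with probability at least $p^2$ they listen on $r$ in frames that overlap by at least $F/2$. So both see a burst with high probability.

Consequently, once the post of $x$ is $D/2$ iterations old, every neighbor with a post on $r$ starts its frames awake. Either that post is also $D/2$ iterations old, or its owner was active when creating it.

*Part (b).* Fix a post of a neighbor $y$. In each block of $4F$ iterations, consider the frame of $y$ that starts in the second quarter. Each player has at most two frames overlapping it, and these start inside the block.

With probability at least $p^3$, player $y$ transmits on the post and $x$ listens throughout. A neighbor with $a$ posts on $r$ chooses none of them in a frame with probability at least $1-2pa\ge e^{-4pa}$. So no other neighbor is deliberately on $r$ with probability at least $e^{-8p\cdot130\mu}\ge e^{-17}$. The two required utilities $1$ occur with probability at least $e^{-2}$.

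These bounds hold conditionally on the past, so they multiply. The other acceptance conditions follow from the first paragraph. There are $D/(4F)=\Theta(L/p^3)$ blocks, so one succeeds with high probability.

*Part (c).* With at most $4\mu$ neighboring posts, a block scores with conditional probability at least $p(1-16p\mu-o(1))\ge0.7p$. Chernoff's bound gives the first claim.

Now suppose that more than $129\mu$ neighboring posts exist at the start of the last third. By (M), at least $128\mu$ of them have existed since the survey began, so $x$ is awake in the middle third. Every neighbor has a frame overlapping the tested frame by at least $F/2$, and listening on $r$ in that frame causes a burst. A block thus scores with conditional probability at most $pe^{-128p\mu}\le p/4$, and the survey is crowded with high probability. Otherwise, (M) adds at most $\mu$ posts in the next $\Lambda$ iterations. ∎

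## Appendix B. Proof of Lemma 7

The *date* of a waiting player is the current time minus its age. It never decreases while the player waits. We use two facts.

**(F1)** Once all players have been waiting for $2\Phi$ iterations, the largest date stays constant until someone starts a run.

Indeed, at the end of an observed sequence of $w<2W$ zeros, some player leaves the resource after a stay of length $w'\le w$. Stays other than signals are longer than $2W$. So this stay is a signal, and at its end the sender's age is at most $(w'-W)W\le(w-W)W$.

**(F2)** If a running player receives $0$ on a resource that it has just drawn, it uses that draw at most once more, in the next iteration, and never makes it its home.

This is immediate from the rules of a sweep.

### A. Someone wakes

Suppose that nobody wakes. If nobody ran or slept during the first $3W^2+3\Phi$ iterations, (F1) would force all ages to reach $3W^2$, a contradiction. So there is a sleeper at some time $t_1=O(\ell^2)$.

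A player that stays awake for $4\Phi$ iterations plays a fresh uniform resource at least once. In $[t_1,t_1+4\Phi)$ there are therefore two possibilities.

- At least $K/2$ uniform plays occur. Each hits the sleeper with probability $1/N$.
- At least $K/2$ players are asleep at the end, on distinct homes since none wakes. In the next $4\Phi$ iterations, either everyone falls asleep, or a uniform play occurs and hits a sleeper with probability at least $1/6$.

So, with probability at least $1-e^{-1/6}$, within $O(\ell^2)$ iterations either all players sleep on distinct homes or someone wakes. In the second case, let $t_0$ be the date of that player.

### B. Spreading a date

Call a player *informed* if it is waiting with date at least $\tau$. At first $\tau=t_0$. Cut $[t_0,t_0+W^2)$ into windows of $4\Phi$ iterations. There are $\lfloor W/80\rfloor$ of them, and informed players stay informed throughout. The constants below do not depend on $C_1$.

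A player is *busy* in a window if, at its start, it is running or has age at least $3W^2-4\Phi$. After waking or lowering its age, a player needs more than $W^2$ iterations to become busy. So each player is busy in $O(\ell)$ windows. Call a window *good* if at most $4^{-12}N$ players are busy. All but $O(\ell)$ windows are good. In one window, a player makes at most $11$ draws while waiting.

Fix a good window starting at $t$, an informed player $y$, and a player $x$ that is neither informed nor busy. Consider the signal of $y$ in the period that starts in $[t+2\Phi,t+3\Phi)$. We define an event $E(y,x)$, of probability at least $c/N$, on which $x$ becomes informed.

*Case 1: $x$ is asleep.* Fix an injective map $\rho$ from the sleepers to $\mathcal N$ that sends a sleeper to its home whenever no other sleeper shares it. Let $E(y,x)$ be the event that the signal is on $\rho(x)$ and no other waiting draw of the window equals $\rho(x)$. Its probability is at least $N^{-1}(1-1/N)^{11N}$. On this event $x$ wakes, because sleepers that share a home wake anyway.

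*Case 2: $x$ is waiting.* Draw the period coins in advance. Let $I$ consist of iterations $o+2W$ to $o+5W+1$ of the period of $y$. It contains the signal, the two iterations before it and the one after it. The zones in which $x$ may redraw are $7W$ apart, so $I$ meets at most one of them. With probability at least $1/2$, the coin of $x$ avoids that zone.

In that case let $r$ be the last draw of $x$ before $I$. It is made inside the window. Let $s_1$ and $s_2$ be the iterations just before and just after the signal. The event $E(y,x)$ further requires the following.

1. When drawn, $r$ is not a benchmark of a busy player and differs from all earlier waiting draws of the window.
2. The signal is on $r$.
3. No other remaining waiting draw of the window equals $r$, and no running player draws $r$ at times $s_1-1$, $s_1$, $s_2-1$ or $s_2$.

The first condition has probability at least $(1-1/N)^{11N}-2\cdot4^{-12}\ge2\cdot4^{-12}$. The second has probability $1/N$. The times $s_1,s_2$ are fixed when the period of $y$ starts. So the third concerns at most $15N$ draws, each identifiable before it is made, and has probability at least $(1-1/(N-1))^{15N}$.

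On this event $x$ is alone at $s_1$ and $s_2$. Indeed, sleepers on $r$ woke when $x$ arrived and then left. All waiting players that are not busy have redrawn since $t$. Busy players are absent by the first and third conditions and (F2). So $x$ reads the signal exactly. The age of $y$ is below $W^2$, so $x$ becomes informed.

*Growth.* For each $y$, at most one event $E(y,x)$ occurs, and for each $x$ at most $11$ occur. Let $Y$ be the number of informed players, and let $d$ be the number of players $x$ for which some event occurs. Then $d\le Y$, and each eligible $x$ is counted with probability at least $cY/(11N)$.

While $Y\le K/2$, at least $N/7$ players are eligible, so $\log_2Y$ gains a positive constant in expectation in each good window. By Markov's inequality, $Y>K/2$ after $O(\ell)$ good windows with probability at least $0.9$. After that, each uninformed player is informed with constant probability in every good window where it is not busy. By a union bound, all players are informed within $O(\ell)$ windows with probability at least $0.8$. For large $C_1$, this takes less than $W^2/3$ iterations.

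### C. Agreement

All players are now waiting. After $2\Phi$ more iterations the largest date is constant, by (F1). Apply the previous subsection again with $\tau$ equal to that date. There are now no sleeping or busy players. With probability at least $0.8$, all dates become equal before $t_0+W^2$. By (F1) they remain equal, so all players start a run in the same iteration. ∎
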